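# Optimal Testing for the Number of Terms in Functional Bilinear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional bilinear regression represents a coefficient surface by a sum of $R$ products of univariate functions. Yang, Shao, Shen and Zhu (2023) obtained the prediction rate $n^{-2r/(2r+1)}$ for one product and left the choice of $R$ open. We determine how large a further term must be to be detected by a test valid for all $R$-term models with bounded signal variance. The covariance is separable and known, the joint eigenvalues of kernel and covariance decay like $k^{-2r}$ with $r>1/2$, and the alternatives lie in the unit ball of the tensor product reproducing kernel Hilbert space.

For every fixed $R\ge1$, the smallest detectable gain in prediction risk from term $R+1$ has exact order $n^{-3r/(3r+1)}$. The lower bound holds for Gaussian data. The upper bound needs only a fourth moment condition on the predictor and finite noise variance. For Gaussian data we also find the exact rate when the two domains differ in smoothness. With equal smoothness, the classical rate $n^{-4r/(4r+1)}$ returns, up to logarithms, if the null is confined to a fixed smoothness ball.

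## 1. Introduction

Functional linear regression predicts a scalar response from a random function. When the predictor $X$ is a surface on $\mathcal T_1\times\mathcal T_2$, the centered model is

$$Y=\int_{\mathcal T_1\times\mathcal T_2}X(s,t)\,b(s,t)\,ds\,dt+\epsilon. \tag{1}$$

Yang et al. (2023) proposed to restrict the coefficient to the form

$$b(s,t)=\sum_{i=1}^R\alpha_i(s)\beta_i(t), \tag{2}$$

with factors in two reproducing kernel Hilbert spaces (RKHSs). For $R=1$ they obtained the prediction rate $n^{-2r/(2r+1)}$, the rate of the one-way problem (Yuan and Cai, 2010; Cai and Yuan, 2012). They add further terms by deflation, and the first open question in their discussion is how to determine $R$.

Their prediction rate is minimax. Establishing that another term exists, however, should be easier than estimating it. A basic form of their question is therefore to test Model (2) against surfaces for which term $R+1$ lowers the prediction risk by at least $\rho^2$. We ask how far below the prediction rate $\rho^2$ can be taken.

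Earlier work suggests the answer $n^{-4r/(4r+1)}$. This is the classical rate for detecting a smooth signal (Ingster and Suslina, 2003), and tensor product smoothness changes it only by logarithms (Ingster and Sapatinas, 2009). It can also survive a large composite null (Gutzeit, 2019). Hilgert et al. (2013) treated the zero null in functional linear regression, and Carpentier and Nickl (2015) treated it against low-rank alternatives.

Rank itself has been tested for matrices of fixed size (Chen and Fang, 2018) and for covariance operators (Chakraborty and Panaretos, 2019). Koltchinskii and Rangel (2013) combined low rank with smoothness in estimation. The closest methods are those of Cai and Zhang (2018) and Thépaut and Verzelen (2021), who studied singular subspaces and singular values of a noisy rectangular matrix. We know of no earlier minimax rate for testing the rank of a smooth surface.

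The suggested answer turns out to be wrong for every term after the first. Our contribution has three parts, all for fixed $R$, known separable covariance, and alternatives in the unit ball of the tensor product RKHS.

First, suppose both domains have smoothness $r>1/2$. For Gaussian data, no test valid for all $R$-term models of bounded signal variance can improve on

$$\rho^2\asymp n^{-3r/(3r+1)}.$$

We construct a test that attains this rate without a logarithmic factor, under the moment assumptions of Yang et al.

Second, for Gaussian data and smoothness indices $r_1\le r_2$, we show that the exact rate is the one above, with $r$ replaced by the harmonic mean, as long as $r_2\le2r_1$. Beyond that point it is $n^{-4r_1/(4r_1+1)}$. The matching test runs in polynomial time and also covers sub-Gaussian data.

Third, we identify the source of the new exponent. For Gaussian data and equal smoothness, we find the rate up to logarithms when validity is required only for surfaces of RKHS norm at most $A$. It moves from $n^{-4r/(4r+1)}$ to $n^{-3r/(3r+1)}$ as $A$ grows. Validity without a prior bound on that norm thus has a polynomial cost.

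Section 2 formulates the problem and describes the test. Section 3 states the results, and Section 4 discusses their limits. The proofs are in Appendices A–C.

## 2. Methodology

### 2.1 Notation and definitions

We observe $n$ independent copies of $(X,Y)$ from Model (1). The predictor is centered, with known covariance $C_1(s,s')C_2(t,t')$. The noise is independent of $X$, with mean zero and variance $\sigma^2>0$.

Let $K_1,K_2$ be the reproducing kernels. Like Yang et al., we work in the bases $(\omega_{ik})_{k\ge1}$, $i=1,2$, of Yuan and Cai (2010, Theorem 3). In these bases, $f=\sum_kf_k\omega_{ik}$ satisfies

$$\iint f(s)C_i(s,s')f(s')\,ds\,ds'=\sum_kf_k^2,\qquad \|f\|_{K_i}^2=\sum_kf_k^2/\gamma_{ik}.$$

Write $b=\sum_{j,k}B_{jk}\,\omega_{1j}\otimes\omega_{2k}$ and $\xi_{jk}=\iint\omega_{1j}(s)X(s,t)\omega_{2k}(t)\,ds\,dt$. The scores $\xi_{jk}$ are uncorrelated with unit variance, and Model (1) becomes

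$$Y=\langle\xi,B\rangle+\epsilon .$$

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $s_k(\cdot)$ for the $k$th largest singular value. The tensor product RKHS norm is given by

$$\|B\|_K^2=\sum_{j,k}B_{jk}^2/(\gamma_{1j}\gamma_{2k}).$$

Further, $[p]=\{1,\dots,p\}$ and $\operatorname{sym}(G)=(G+G^T)/2$. The symbol $\Pi_W$ denotes the orthogonal projection onto a subspace $W$, or onto the column space of a matrix $W$.

### 2.2 The testing problem

Model (2) says that $\operatorname{rank}B\le R$. The excess prediction risk of a coefficient $B'$ is $\|B'-B\|_F^2$. By the Eckart–Young theorem, $s_{R+1}(B)^2$ is exactly the decrease in the best attainable risk when $R+1$ terms are allowed instead of $R$. We therefore test

$$\Theta_0=\{B:\operatorname{rank}B\le R,\ \|B\|_F\le1\}
\quad\text{against}\quad
\Theta_1(\rho)=\{B:\|B\|_K\le1,\ s_{R+1}(B)\ge\rho\}.$$

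The constraint $\|B\|_F\le1$ only bounds the variance of the signal. Alternatives may have infinite rank. For a null set $\Theta$, the minimax testing error is

$$\mathcal R_n(\rho;\Theta)=\inf_\psi\Big\{\sup_{B\in\Theta}\mathbb P_B(\psi=1)+\sup_{B\in\Theta_1(\rho)}\mathbb P_B(\psi=0)\Big\}.$$

### 2.3 The testing algorithm

For a tuning parameter $\rho\in(0,1)$ and smoothness indices $r_1\le r_2$, put

$$N_i=\rho^{-1/r_i},\qquad p_i=\lceil N_i\rceil,\qquad m=\lceil\rho^{-1/(r_1+r_2)}\rceil .$$

Let $\langle j\rangle$ be the largest power of two not exceeding $j$, and define the hyperbolic cross

$$\Gamma(x)=\{(j,k)\in[p_1]\times[p_2]:\langle j\rangle^{r_1}\langle k\rangle^{r_2}\le1/x\}.$$

A subscript $\Gamma(x)$ on a matrix sets all entries outside this set to zero.

Split the sample into five batches of size $n'=\lfloor n/5\rfloor$. Let $\hat B_i$ be the average of $(Y\xi_{jk})_{j\le p_1,k\le p_2}$ over batch $i$. The constant $M$ below is the moment bound in Condition 2.

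**Algorithm 1 (level $\eta$).** If $n<5$ or $m\le R$, accept. Otherwise proceed as follows.

1. For $i=1,2$, let $W_i$ consist of the first $m$ columns of $(\hat B_i)_{\Gamma(\rho)}$. Let $Q_0$ contain orthonormal eigenvectors for the $R+1$ largest eigenvalues of $\operatorname{sym}(W_1^TW_2)$, padded with zeros to length $p_2$. Obtain $P_0$ in the same way from the transposed matrices.
2. Let $\mathcal P$ be the column space of $[P_0,\hat B_3Q_0]$, and $\mathcal Q$ that of $[Q_0,\hat B_4^TP_0]$.
3. Reject if
$$s_{R+1}(\Pi_{\mathcal P}\hat B_5\Pi_{\mathcal Q})^2>\frac{(\sigma^2+MR)\dim\mathcal P\,\dim\mathcal Q}{\eta\,n'} .$$

Step 1 is a split-sample form of the debiased Gram matrix used by Thépaut and Verzelen (2021). Step 2 is a power step, as in randomized range finding (Halko et al., 2011). Selecting on one part of the data and testing on another is a classical device (Cox, 1975).

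The directions found in Step 2 may be almost entirely noise. The point of the analysis is that their vanishing correlation with the truth is still enough to preserve the rank.

## 3. Theoretical results: optimal rate of separation

### 3.1 Preliminary

**Condition 1.** $\gamma_{ik}\asymp k^{-2r_i}$, where $1/2<r_1\le r_2$.

**Condition 2.** $\mathbb E(x^T\xi y)^4\le M$ for all unit vectors $x,y$.

**Condition 3.** The noise $\epsilon$ and the variables $x^T\xi y$, for unit vectors $x,y$, have uniformly bounded sub-Gaussian norms.

Conditions 1 and 2 are the decay and fourth moment conditions of Yang et al., written in coordinates. Gaussian data, meaning that $X$ and $\epsilon$ are Gaussian, satisfy Conditions 2 and 3.

Let $\bar r=2r_1r_2/(r_1+r_2)$ and

$$\rho_n^2=\max\Big\{n^{-\frac{3\bar r}{3\bar r+1}},\ n^{-\frac{4r_1}{4r_1+1}}\Big\}. \tag{3}$$

The first term is the larger exactly when $r_2<2r_1$. In particular, $\rho_n^2=n^{-3r/(3r+1)}$ when $r_1=r_2=r$.

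### 3.2 Optimal rate of separation

**Theorem 1 (upper bound).** *Fix $R\ge1$ and $\eta\in(0,1)$, and assume Conditions 1–2. Algorithm 1 with $\rho=\rho_n$ has level $\eta$ on $\Theta_0$ for every $n$. If Condition 3 also holds, this test $\psi$ satisfies*

$$\lim_{L\to\infty}\limsup_{n\to\infty}\sup_{B\in\Theta_1(L\rho_n)}\mathbb P_B(\psi=0)=0 .$$

*If $r_1=r_2$, the variant in Appendix B.3 has both properties under Conditions 1–2 alone.*

**Theorem 2 (lower bound).** *Fix $R\ge1$. Under Condition 1 and for Gaussian data,*

$$\lim_{c\to0}\liminf_{n\to\infty}\mathcal R_n(c\rho_n;\Theta_0)=1 .$$

*This remains true if the alternatives are required to have rank $R+1$.*

**Remark 1 (On the exponent).** Take $R=1$ and $r_1=r_2=r$. Let $u,v$ be random unit vectors spread over $N$ coordinates other than the first. The lower bound compares

$$\delta\begin{pmatrix}1&v^T\\u&uv^T\end{pmatrix}
\qquad\text{with}\qquad
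\delta\begin{pmatrix}1&v^T\\u&0\end{pmatrix}.$$

These have ranks one and two, and the second has bounded RKHS norm when $\delta\asymp N^{-r}$. At the critical scale, both are easily distinguished from zero.

The following calculation motivates the proof. Put $\tau=n\delta^2$. The first row and column reveal a fraction $\tau/N$ of each of $u$ and $v$. The usable signal in the remaining block is then $\tau(\tau/N)^2$. It is of constant order when $\tau^3\asymp N^2$, which gives $\delta^2\asymp n^{-3r/(3r+1)}$.

**Remark 2 (On choosing $R$).** Let $\hat R$ be the first $R\ge1$ that is not rejected. For nonzero $B$ with $\|B\|_F\le1$, Theorem 1 gives $\mathbb P_B(\hat R>\operatorname{rank}B)\le\eta$. Under its power assumptions, for fixed $k\ge2$ and large $L$, we also have $\hat R\ge k$ with high probability whenever $\|B\|_K\le1$ and $s_k(B)\ge L\rho_n$. Every lower confidence bound for the rank yields a test, so Theorem 2 shows that this order is optimal for Gaussian data.

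**Remark 3 (On lack of fit).** If the alternatives have rank at most a fixed $R'>R$, then $s_{R+1}(B)^2\asymp\sum_{k>R}s_k(B)^2$. In that case (3) is also the separation rate measured by the excess risk of the best $R$-term model.

### 3.3 The role of the null radius

Let $r_1=r_2=r$, and for $A\ge1$ put $\Theta_0(A)=\{B\in\Theta_0:\|B\|_K\le A\}$. Define

$$\rho_n(A)^2=
\begin{cases}
n^{-4r/(4r+1)},&A\le n^{r/(4r+1)},\\
A^{2/(6r+1)}\,n^{-6r/(6r+1)},&n^{r/(4r+1)}\le A\le n^{3r/(6r+2)},\\
n^{-3r/(3r+1)},&A\ge n^{3r/(6r+2)}.
\end{cases}$$

**Theorem 3.** *Fix $R\ge1$, and assume Condition 1 with $r_1=r_2=r$ and Gaussian data. For every sequence $A=A_n\ge1$,*

$$\lim_{c\to0}\liminf_{n\to\infty}\mathcal R_n\big(c\rho_n(A);\Theta_0(A)\big)=1,\qquad
\lim_{L\to\infty}\limsup_{n\to\infty}\mathcal R_n\big(L\rho_n(A)\log n;\Theta_0(A)\big)=0 .$$

*For $R=0$, where the null is $B=0$, both statements hold with $A=1$.*

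**Remark 4 (On the least favorable nulls).** The rank-one surfaces $\alpha\otimes\beta$ in Remark 1 have diverging tensor product norm, as Theorem 3 shows they must. They remain uniformly smooth in each argument separately. Indeed, write $\|\cdot\|_0$ for the covariance norm. Of the three quantities penalized by Yang et al., $\|\alpha\|_{K_1}^2\|\beta\|_0^2$ and $\|\alpha\|_0^2\|\beta\|_{K_2}^2$ stay bounded, and only $\|\alpha\|_{K_1}^2\|\beta\|_{K_2}^2$ grows.

## 4. Discussion

For Gaussian data with common smoothness $r$, the bilinear model has three distinct rates. Prediction has rate $n^{-2r/(2r+1)}$. Detecting the first term has rate $n^{-4r/(4r+1)}$, up to logarithms. Detecting any fixed later term, without a smoothness bound on the null, has rate $n^{-3r/(3r+1)}$.

Several questions remain. Our tests use the covariance and upper bounds on $\sigma^2$ and $M$, and their tuning uses $r_1,r_2$. The variant for heavy tails searches over an exponentially large net. Theorem 3 leaves a logarithmic gap. We have not treated growing $R$, or Frobenius separation for alternatives of unbounded rank. Finally, our lower bound has $s_R\asymp s_{R+1}$, so it does not give the rate when the first $R$ terms are known to be strong.

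## Appendix A. Proofs of main theorems

Constants $C$ may depend on $R$, $\sigma$ and the constants in the conditions. Stochastic order symbols are uniform over the parameter set considered. Put $t=n\rho^2$.

Suppose $F$ is obtained from $B$ by keeping only some entries with $j^{r_1}k^{r_2}>1/x$. Condition 1 gives

$$\|F\|_F\le Cx\|B\|_K. \tag{4}$$

This applies to the entries of $[p_1]\times[p_2]$ outside $\Gamma(x)$. With $x=\rho$, it also applies to the entries outside $[p_1]\times[p_2]$.

Restricting $B$ to $[p_1]\times[p_2]$ therefore changes $s_{R+1}(B)$ by at most $C\rho$ under the alternative. It never increases the rank. In the upper bound proofs, $B$ denotes this restriction. Thus $\hat B_i=B+E_i$, where the $E_i$ are independent and centered.

### A.1 Proof of Theorem 1

*Level.* Condition on the first four batches. Under the null, $\Pi_{\mathcal P}B\Pi_{\mathcal Q}$ has rank at most $R$, so

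$$s_{R+1}(\Pi_{\mathcal P}\hat B_5\Pi_{\mathcal Q})^2\le\|\Pi_{\mathcal P}E_5\Pi_{\mathcal Q}\|_F^2 .$$

By Lemma 4, the right side has mean at most $(\sigma^2+MR)\dim\mathcal P\dim\mathcal Q/n'$. Markov's inequality gives level $\eta$, however Step 1 is carried out.

*Power.* For $\rho=\rho_n$, definition (3) is equivalent to

$$t=\max\{N_1^{1/2},(N_1N_2)^{1/3}\}. \tag{5}$$

It follows that

$$N_1^{1/2}+m\log^2n=O(t),\qquad N_2=o(t^2),\qquad N_1=o(n). \tag{6}$$

For the first relation, note that $m\asymp N_1^{r_1/(r_1+r_2)}$. This exponent is below $1/2$ if $r_1<r_2$, while $t=N_1^{2/3}$ if $r_1=r_2$. The other two relations follow from $t^2\ge N_2^{4/3}$ and $N_1\le t^2=n^2\rho_n^4=o(n)$.

Put $\Pi_1=I-P_0P_0^T$ and $\Pi_2=I-Q_0Q_0^T$, and define

$$U=\Pi_1BQ_0,\quad V=\Pi_2B^TP_0,\quad H=\Pi_1B\Pi_2,\quad
\hat U=\Pi_1\hat B_3Q_0,\quad \hat V=\Pi_2\hat B_4^TP_0 .$$

Split the singular value decompositions as

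$$U=\bar US_1O_1^T+U',\qquad V=\bar VS_2O_2^T+V',$$

where $S_1,S_2$ contain the singular values exceeding $\rho$. Either part may be empty. For the analysis only, define

$$P=[P_0,\ \hat UO_1S_1^{-1}],\qquad Q=[Q_0,\ \hat VO_2S_2^{-1}]. \tag{7}$$

Let $\mu=s_{R+1}(P^TBQ)+6\rho$. Lemmas 1 and 2 give $\|H\|\le12\mu+O_p(\rho)$ and $s_{R+1}(B)\le4\mu+12\|H\|$ with probability tending to one. Hence, uniformly over $\|B\|_K\le1$,

$$s_{R+1}(P^TBQ)\ge s_{R+1}(B)/148-O_p(\rho). \tag{8}$$

Taking traces in (11) below gives $\mathbb E\|P\|_F^2\le C(1+N_1/t)$ and $\mathbb E\|Q\|_F^2\le C(1+N_2/t)$. By (5),

$$\|P\|\,\|Q\|=O_p\Big(1+\sqrt{N_1/t}+\sqrt{N_1N_2}/t\Big)=O_p(\sqrt t).$$

The columns of $P$ and $Q$ lie in $\mathcal P$ and $\mathcal Q$, so

$$s_{R+1}(P^TBQ)\le\|P\|\,\|Q\|\,s_{R+1}(\Pi_{\mathcal P}B\Pi_{\mathcal Q}).$$

Fix $\eta'>0$, and recall that $\rho/\sqrt t=n^{-1/2}$. There are constants $c',C'>0$, independent of $L$, such that for large $n$ and all $B\in\Theta_1(L\rho_n)$,

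$$s_{R+1}(\Pi_{\mathcal P}B\Pi_{\mathcal Q})\ge(c'L-C')\,n^{-1/2}$$

with probability at least $1-\eta'$. The noise $\|\Pi_{\mathcal P}E_5\Pi_{\mathcal Q}\|$ is $O_p(n^{-1/2})$, and the square root of the rejection threshold is $O(n^{-1/2})$. Let $L\to\infty$ and then $\eta'\to0$. ∎

### A.2 Proof of Theorem 2

Let $\rho=\rho_n$, $\delta=2c\rho$ and $d_i=\lceil N_i\rceil$. Let $u$ have independent, equally likely entries $\pm d_1^{-1/2}$ on coordinates $R+1,\dots,R+d_1$, and zeros elsewhere. Define $v$ independently in the same way with $d_2$. Write $e_i$ for the coordinate vectors. We use two pairs of priors:

$$\text{(I)}\qquad B_0=\delta\Big\{(e_1+u)(e_1+v)^T+\sum_{i=2}^Re_ie_i^T\Big\},\qquad B_1=B_0-\delta uv^T;$$

$$\text{(II)}\qquad B_0=\delta\sum_{i=1}^Re_ie_i^T,\qquad B_1=B_0+\delta ue_{R+1}^T .$$

In both pairs, $B_0\in\Theta_0$ for large $n$, and $B_1$ has rank $R+1$. In (I), the nonzero singular values of $B_1$ are $\delta(\sqrt5\pm1)/2$ and $R-1$ copies of $\delta$. In (II) they all equal $\delta$. Moreover,

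$$\|B_1\|_K\le C\delta(d_1^{r_1}+d_2^{r_2})\le Cc .$$

Thus $B_1\in\Theta_1(c\rho)$ for small $c$. It suffices to show that the total variation distance between the two mixture laws tends to zero as $n\to\infty$ and then $c\to0$.

All these matrices have Frobenius norm $O(\delta)$, and $n\delta^4\to0$. By Lemma 6, at a cost $o(1)$ in total variation we may instead observe

$$\sqrt\tau\,B/\delta+Z .$$

Here $Z$ has independent standard normal entries, and $\tau=\delta^2\sum_iY_i^2/\sigma^4$ is observed and independent of $(B,Z)$. With probability tending to one, $\tau\le8c^2t/\sigma^2$. We condition on such a value of $\tau$ and use (5).

If $t=(N_1N_2)^{1/3}$, take pair (I). Then $\tau^3/(d_1d_2)\le Cc^6$, and Lemma 3 gives the conclusion.

If $t=N_1^{1/2}$, take pair (II). Let $u'$ be an independent copy of $u$. The usual second moment calculation gives

$$1+\chi^2=\mathbb Ee^{\tau\langle u,u'\rangle}=\cosh(\tau/d_1)^{d_1}\le e^{\tau^2/(2d_1)}\le e^{Cc^4}.$$

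The total variation distance is at most $\sqrt{\chi^2}$, which completes the proof. ∎

### A.3 Proof of Theorem 3

*Lower bound.* For $\rho=\rho_n(A)$ and $N=\rho^{-1/r}$, direct substitution gives

$$t=\max\big\{N^{1/2},\ \min(NA^{1/r},N^2)^{1/3}\big\}.$$

If the first term attains the maximum, use pair (II) as before. Its null has norm $\|B_0\|_K\le C\delta\le A$ for large $n$. This also covers $R=0$ with $A=1$.

Otherwise use pair (I) with $d_1=d_2=d=\lceil\min(NA^{1/r},N^2)^{1/2}\rceil$. Then

$$\|B_0\|_K\le C\delta d^{2r}\le CcA,\qquad \|B_1\|_K\le C\delta d^r\le Cc,\qquad \tau^3/d^2\le Cc^6,$$

and the preceding proof applies.

*Upper bound.* Theorem 1 covers $A\ge n^{3r/(6r+2)}$. For smaller $A$, take $\rho=\rho_n(A)\log n$, $N=\rho^{-1/r}$ and $D=(A/\rho)^{1/r}$. Then

$$N\le t^2/\log^4n,\qquad D\le t^3/\log^6n, \tag{9}$$

and (6) holds. Use seven batches, and construct $P_0,Q_0,\hat U,\hat V$ as before. Inequality (8) needs only (6), so it remains valid, also for $R=0$.

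Put $\hat U_i=\Pi_1\hat B_iQ_0$ for $i=6,7$, and

$$\hat\Sigma=\operatorname{sym}(\hat U_6^T\hat U_7)+\rho^2I,\qquad \Sigma=U^TU+\rho^2I .$$

Under both hypotheses, Lemma 4 gives

$$\|\Pi_U(\hat U_i-U)\|=O_p(n^{-1/2})=o_p(\rho),\qquad
\|(\hat U_6-U)^T(\hat U_7-U)\|=O_p(\sqrt N/n)=o_p(\rho^2).$$

Expanding $x^T\hat\Sigma x$ shows that $\Sigma/2\preceq\hat\Sigma\preceq2\Sigma$ with probability tending to one.

Set $\hat P=[P_0,\hat U\hat\Sigma^{-1/2}]$, and define $\hat Q$ symmetrically. Accept if either normalizing matrix is not positive definite. Otherwise use the statistic

$$T=s_{R+1}\big(\hat P^T(\hat B_5)_{\Gamma(\rho/A)}\hat Q\big).$$

Condition on batches 1, 2, 6 and 7, on the event where the matrix inequalities above hold for both normalizers. Then $\hat P,\hat Q,E_5$ are independent. The mean of $\hat P$ has norm at most $\sqrt2$. Its centered part $\Delta$ satisfies $\mathbb E\Delta\Delta^T\preceq(C/t)I$, by Lemma 4 and $\|\hat\Sigma^{-1/2}\|\le\sqrt2/\rho$. The same holds for $\hat Q$.

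Since $\|B\|_K\le A$ under both hypotheses, (4) gives

$$\mathbb E\|\hat P^T(B-B_{\Gamma(\rho/A)})\hat Q\|_F^2\le C\|B-B_{\Gamma(\rho/A)}\|_F^2\le C\rho^2 .$$

Grouping rows by the value of $\langle j\rangle$ splits $\Gamma(\rho/A)$ into $O(\log n)$ rectangles $I\times J$, with $|I|,|J|\le2N$ and $|I||J|\le2D$. By Lemma 4, the contribution of each to $\hat P^T(E_5)_{\Gamma(\rho/A)}\hat Q$ has mean squared Frobenius norm at most

$$\frac Cn\Big(1+\frac{|I|}t\Big)\Big(1+\frac{|J|}t\Big)\le\frac Cn\Big(1+\frac Nt+\frac D{t^2}\Big).$$

By (9), the sum of these contributions is $o_p(\rho)$. Consequently $T=s_{R+1}(\hat P^TB\hat Q)+O_p(\rho)$, and $T=O_p(\rho)$ under the null.

The matrix in (7) satisfies $P=\hat P\operatorname{diag}(I,\hat\Sigma^{1/2}O_1S_1^{-1})$. The last factor has norm at most $2$, because

$$S_1^{-1}O_1^T\hat\Sigma O_1S_1^{-1}\preceq2(I+\rho^2S_1^{-2})\preceq4I .$$

The same holds for $Q$. Under the alternative, (8) therefore gives $T\ge s_{R+1}(B)/592-O_p(\rho)$. Reject when $T>L\rho/1200$. Both error probabilities vanish as $n\to\infty$ and then $L\to\infty$. ∎

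## Appendix B. Main lemmas and their proofs

### B.1 Main lemmas

**Lemma 1.** *Assume Conditions 1–3 and (6). Uniformly over $\|B\|_K\le1$,*

$$\|H\|\le2s_{R+1}(BQ_0)+s_{R+1}(P_0^TB)+O_p(\rho). \tag{10}$$

*If $r_1=r_2$ and $\rho=\rho_n$, the variant in Section B.3 satisfies (10) under Conditions 1–2.*

**Lemma 2.** *Assume Conditions 1–2, (6) and $\|B\|_K\le1$. Let $P_0,Q_0$ be independent of $E_3,E_4$, each with at most $2R+2$ orthonormal columns. Define $P,Q$ by (7), and let $\mu=s_{R+1}(P^TBQ)+6\rho$. With probability tending to one uniformly,*

$$s_{R+1}(B)\le4\mu+12\|H\|,\qquad s_{R+1}(BQ_0)\le4\mu,\qquad s_{R+1}(P_0^TB)\le4\mu .$$

**Lemma 3.** *For pair (I), the total variation distance between the laws of $\sqrt\tau B_0/\delta+Z$ and $\sqrt\tau B_1/\delta+Z$ tends to zero as $\kappa=\tau^3/(d_1d_2)\to0$, uniformly in $d_1,d_2$.*

### B.2 Proof of Lemma 1 under Condition 3

Let $W,\tilde W,Z_i$ be the first $m$ columns of $B$, $B_{\Gamma(\rho)}$ and $(E_i)_{\Gamma(\rho)}$, respectively. We verify the hypotheses of Lemma 5 with $s=O_p(\rho)$. The bound $\|W-\tilde W\|\le C\rho$ follows from (4).

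The rows with $\langle j\rangle=2^a\le N_1$ meet this part of the cross in a rectangle with at most $2^a$ rows and

$$k_a\le\min\{m,\ 2(N_1/2^a)^{r_1/r_2}\}$$

columns. Let $Z_{ia}$ be the part of $Z_i$ in that rectangle. There are $O(\log n)$ rectangles, so Lemma 4 and (6) give

$$\mathbb E\|\Pi_{\tilde W}Z_i\|\le\sum_a\mathbb E\|\Pi_{\tilde W}Z_{ia}\|\le C\sqrt{m/n}\,\log n\le C\rho .$$

The rectangles have disjoint rows, so $Z_1^TZ_2=\sum_aZ_{1a}^TZ_{2a}$. Also $\|Z_{1a}^TZ_{2a}\|\le\|Z_{1a}\|\,\|\Pi_{Z_{1a}}Z_{2a}\|$. Apply Lemma 4 first conditionally on batch 1, and then to batch 1. This yields

$$\mathbb E\|Z_1^TZ_2\|\le\frac Cn\sum_a\sqrt{(2^a+k_a)k_a}\le\frac Cn\Big(m\log n+\sum_a\sqrt{2^ak_a}\Big).$$

If $r_1<r_2$, the last sum is bounded by a geometric series and is $O(\sqrt{N_1})$. If $r_1=r_2$, each term is at most $\sqrt2m$. In both cases (6) gives $\mathbb E\|Z_1^TZ_2\|\le C\rho^2$.

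For the transposed matrices, the corresponding bound is $k_a\le\min\{m,2(N_2/2^a)^{r_2/r_1}\}$. Then $2^ak_a\le2m^2$ for every $a$. This is immediate if $2^a\le m$. Otherwise it follows because $x(N_2/x)^{r_2/r_1}$ is nonincreasing and equals $x^2$ at $x=\rho^{-1/(r_1+r_2)}$. The same estimates therefore hold.

Let $\Lambda$ project onto the first $m$ coordinates. Lemma 5 gives

$$\|B\Lambda\Pi_2\|\le s_{R+1}(BQ_0)+O_p(\rho),\qquad \|\Pi_1\Lambda B\|\le s_{R+1}(P_0^TB)+O_p(\rho).$$

Now write

$$B=B\Lambda+\Lambda B(I-\Lambda)+(I-\Lambda)B(I-\Lambda).$$

The last term has norm at most $C\rho$ by (4). Multiplying by $\Pi_1$ on the left and $\Pi_2$ on the right proves (10). ∎

### B.3 Proof of Lemma 1 under Condition 2

Here $N_1=N_2=N$ and $t=N^{2/3}$. The variant makes two changes to Step 1, and accepts if $n$ is too small for them to be defined.

*First change.* Use $m=\lceil N^{1/3}\rceil$. Column $k$ of $\Gamma(\rho)$ has at most $4N/k$ entries. Applying the variance bound of Lemma 4 column by column gives

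$$\mathbb E\|\Pi_{\tilde W}Z_i\|_F^2\le\frac{Cm^2}n\le C\rho^2,\qquad
\mathbb E\|Z_1^TZ_2\|_F^2\le\frac C{n^2}\sum_{k,k'\le m}\frac N{\max(k,k')}\le\frac{CNm}{n^2}\le C\rho^4 .$$

The bounds on $\|B\Lambda\Pi_2\|$ and $\|\Pi_1\Lambda B\|$ thus still hold.

Put $l=\lceil N^{2/3}\rceil$, and let $B_c$ be the part of $B$ with $m<j,k\le l$. By (4), it differs from $(I-\Lambda)B(I-\Lambda)$ by at most $C\rho$.

*Second change.* Estimate $B_c$ by medians of means (see Lugosi and Mendelson, 2019). Divide batch 1 into $48l$ groups of equal size, discarding any remainder. Take a $1/4$-net of the unit sphere of $\mathbb R^{l-m}$ with at most $9^l$ points. For $x,y$ in the net, let $h_{xy}$ be the median of the group averages of $Yx^T\xi y$.

By Lemma 4 and Chebyshev's inequality, each average is within $C\sqrt{l/n}$ of $x^TB_cy$ with probability at least $3/4$. By Hoeffding's inequality, all the medians are this close with probability at least $1-81^le^{-6l}\to1$.

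Let $\hat B_c$ minimize $\max_{x,y}|x^T\hat B_cy-h_{xy}|$. An operator norm is at most twice the corresponding maximum over a $1/4$-net. Hence $\|\hat B_c-B_c\|\le C\sqrt{l/n}\le C\rho$ on this event.

Let $Q_c$ contain the leading $R+1$ right singular vectors of $\hat B_c$, supported on coordinates $m+1,\dots,l$. Then

$$\|B_c(I-Q_cQ_c^T)\|\le s_{R+1}(\hat B_cQ_c)+C\rho\le s_{R+1}(BQ_c)+2C\rho .$$

Append $Q_c$ to $Q_0$, to which it is orthogonal. This cannot increase $\|B\Lambda\Pi_2\|$ or decrease $s_{R+1}(BQ_0)$. The three-term decomposition in Section B.2 now gives (10). ∎

### B.4 Proof of Lemma 2

Condition on $P_0,Q_0$. Write $P=\bar P+\Delta_1$ and $Q=\bar Q+\Delta_2$, where $\bar P=[P_0,\bar U]$ and $\bar Q=[Q_0,\bar V]$ have orthonormal columns. The errors

$$\Delta_1=[0,\ \Pi_1E_3Q_0O_1S_1^{-1}],\qquad \Delta_2=[0,\ \Pi_2E_4^TP_0O_2S_2^{-1}]$$

are independent and centered. Since $\|S_i^{-1}\|\le1/\rho$, Lemma 4 gives

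$$\mathbb E\Delta_i\Delta_i^T\preceq(C/t)I. \tag{11}$$

Put $F=U'Q_0^T+P_0V'^T+H$, so that $\|F\|\le2\rho+\|H\|$. Then $B-F=\bar PJ\bar Q^T$ for a matrix $J$ with $s_{R+1}(J)\ge s_{R+1}(B)-\|F\|$. Hence

$$P^TBQ=(I+\Delta_1^T\bar P)\,J\,(I+\bar Q^T\Delta_2)+P^TFQ .$$

The noise acts on $J$ multiplicatively, so large singular values of $B$ do no harm. By (11),

$$\mathbb E\|\Delta_1^T\bar P\|_F^2+\mathbb E\|\bar Q^T\Delta_2\|_F^2\le C/t,$$

$$\mathbb E\|\Delta_1^TF\bar Q\|_F^2+\mathbb E\|\bar P^TF\Delta_2\|_F^2\le C\|F\|^2/t,$$

$$\mathbb E\|\Delta_1^TF\Delta_2\|_F^2\le C\|F\|_F^2/t^2\le Cp_2\|F\|^2/t^2=o(1)\|F\|^2 .$$

With probability tending to one, both factors surrounding $J$ therefore have smallest singular value at least $1/2$, and $\|P^TFQ\|\le2\|F\|$. On that event,

$$s_{R+1}(P^TBQ)\ge\tfrac14s_{R+1}(J)-2\|F\|\ge\tfrac14s_{R+1}(B)-3\|H\|-6\rho .$$

This is the first inequality.

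The argument used only independence and the variance bounds for $E_3,E_4$. Apply it to $BQ_0Q_0^T$ with the same errors. Then $U$ and $P$ are unchanged, $V=H=0$, and $Q$ becomes $Q_0$. Since $P^TBQ_0$ is a submatrix of $P^TBQ$, the second inequality follows. The third is symmetric. ∎

### B.5 Proof of Lemma 3

The observed entries outside the block $\{j,k>R\}$ have the same joint law under both mixtures. Condition on them. The remaining block is pure noise under the alternative. Under the null it is $\sqrt\tau uv^T$ plus noise, with $(u,v)$ drawn from its posterior. All coordinates of $u$ and $v$ are independent under this posterior.

Write $u_j=\zeta_j/\sqrt{d_1}$ and $a^2=\tau/d_1$. The only conditioning variable that involves $\zeta_j$ is $y_j=a\zeta_j+z_j$, with $z_j$ standard normal. The posterior mean of $\zeta_j$ is thus $\nu_j=\tanh(ay_j)$. Since $\tanh$ is odd and 1-Lipschitz,

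$$\mathbb E\nu_j^2=\mathbb E\nu_j\zeta_j=\mathbb E\tanh(a^2+az_j)\le a^2 .$$

Let $w_1=d_1^{-1}\sum_j\nu_j^2$, and define $w_2$ similarly for $v$. Then $w_1,w_2$ are independent, take values in $[0,1]$, and satisfy $\mathbb Ew_i\le\tau/d_i$.

Let $(u,v)$ and $(u',v')$ be independent posterior draws, with conditional expectation $\mathbb E'$. The conditional chi-square divergence of the null from the alternative satisfies

$$1+\chi^2=\mathbb E'\exp\{\tau\langle u,u'\rangle\langle v,v'\rangle\}.$$

By Hoeffding's lemma, $\mathbb E'e^{x\langle u,u'\rangle}\le\exp\{xw_1+x^2/(2d_1)\}$ for every real $x$, and similarly for $v$. We may therefore replace the two inner products, one after the other, by independent variables $g_i\sim N(w_i,1/d_i)$ to obtain an upper bound.

Put $\theta=\tau^2/(d_1d_2)\le\kappa^{2/3}$. For $\theta<1$, Gaussian integration gives

$$1+\chi^2\le\mathbb E'e^{\tau g_1g_2}=\frac{e^{\Psi/(1-\theta)}}{\sqrt{1-\theta}},\qquad
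\Psi=\tau w_1w_2+\frac{\tau^2}2\Big(\frac{w_1^2}{d_2}+\frac{w_2^2}{d_1}\Big).$$

Independence and $w_i^2\le w_i$ give $\mathbb E\Psi\le2\kappa$. Thus $\chi^2\to0$ in probability as $\kappa\to0$, uniformly in $d_1,d_2$. The total variation distance is at most $\mathbb E\min\{1,\sqrt{\chi^2}\}$, which tends to zero. ∎

## Appendix C. Auxiliary lemmas and their proofs

**Lemma 4.** *Assume Conditions 1–2, and suppose $B\in\Theta_0$ or $\|B\|_K\le1$. For fixed vectors $x,y$,*

$$\mathbb E(x^TE_iy)^2\le C\|x\|^2\|y\|^2/n' .$$

*On $\Theta_0$ one may take $C=\sigma^2+MR$. Under Condition 3, fixed matrices $L_1,L_2$ of norm at most one and rank at most $d\le n$ also satisfy $\mathbb E\|L_1E_iL_2\|\le C\sqrt{d/n}$.*

*Proof.* Here $B$ is the untruncated coefficient. On $\Theta_0$ we have $\|B\|_*\le\sqrt R$. If $\|B\|_K\le1$, summing over rows gives

$$\|B\|_*\le\sum_j\|B_{j\cdot}\|\le\Big(\sum_j\gamma_{1j}\Big)^{1/2}\Big(\sum_j\|B_{j\cdot}\|^2/\gamma_{1j}\Big)^{1/2}\le C,$$

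because $r_1>1/2$. The singular value decomposition and Condition 2 give $\|\langle\xi,B\rangle\|_{L^4}\le M^{1/4}\|B\|_*$. For unit $x,y$, the Cauchy–Schwarz inequality then yields

$$\mathbb E(Yx^T\xi y)^2\le\sigma^2+M\|B\|_*^2 .$$

This proves the variance bound.

Under Condition 3, the same decomposition bounds the sub-Gaussian norm of $Y$. Hence $Yx^T\xi y$ has bounded sub-exponential norm. Bernstein's inequality (Vershynin, 2018, Section 2.8) gives

$$\mathbb P\big\{|x^TE_iy|>C(\sqrt{z/n}+z/n)\big\}\le2e^{-z},\qquad z>0 .$$

Take a union bound over $1/4$-nets, each of size at most $9^d$, of the unit spheres in the row space of $L_1$ and the column space of $L_2$. Integrating the resulting tail bound proves the last claim. ∎

**Lemma 5.** *Let $W,\tilde W,Z_1,Z_2$ be matrices of the same size with at least $R+1$ columns. Suppose*

$$\|W-\tilde W\|\le s,\qquad\|\Pi_{\tilde W}Z_i\|\le s,\qquad\|Z_1^TZ_2\|\le s^2 .$$

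*Let $Q_0$ contain the leading $R+1$ eigenvectors of $G=\operatorname{sym}\{(\tilde W+Z_1)^T(\tilde W+Z_2)\}$. Then*

$$\|W(I-Q_0Q_0^T)\|\le s_{R+1}(WQ_0)+6s .$$

*Proof.* For a unit vector $x$, put $a_x=\|\tilde Wx\|$. Then $|x^TGx-a_x^2|\le2sa_x+s^2$.

Let $x$ be a unit vector orthogonal to the columns of $Q_0$, and $y$ a unit vector in their span. Since $x^TGx\le y^TGy$,

$$(a_x-s)^2-2s^2\le(a_y+s)^2 .$$

Thus $a_x\le a_y+4s$, and $\|Wx\|\le\|Wy\|+6s$. Maximize over $x$ and minimize over $y$. ∎

**Lemma 6.** *Suppose the data are Gaussian and $B$ is supported on a given finite set $\Omega$. Then the responses and the scores in $\Omega$ are sufficient. Let $\mathbb Q_B$ be the law under which $Y\sim N(0,\sigma^2)$ and $\xi_\Omega\mid Y\sim N(YB/\sigma^2,I)$. The $n$-sample laws satisfy*

$$\operatorname{TV}(\mathbb P_B^n,\mathbb Q_B^n)\le\sqrt n\,\|B\|_F^2/(2\sigma^2).$$

*Under $\mathbb Q_B^n$, the law of $\mathbf Y=(Y_1,\dots,Y_n)$ does not depend on $B$. Given $\mathbf Y$, a sufficient statistic is distributed as $\|\mathbf Y\|B/\sigma^2+Z$, where $Z$ has independent standard normal entries.*

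*Proof.* Put $h=\langle\xi,B\rangle$. For one observation, the log densities of $\mathbb P_B$ and $\mathbb Q_B$ with respect to $\mathbb P_0$ are

$$\frac{Yh}{\sigma^2}-\frac{h^2}{2\sigma^2}\qquad\text{and}\qquad\frac{Yh}{\sigma^2}-\frac{Y^2\|B\|_F^2}{2\sigma^4}.$$

The first expression proves sufficiency of $(Y,\xi_\Omega)$.

Under $\mathbb P_B$ we have $\mathbb Eh^2=\|B\|_F^2$ and $\mathbb EY^2=\sigma^2+\|B\|_F^2$. Hence $\operatorname{KL}(\mathbb P_B,\mathbb Q_B)=\|B\|_F^4/(2\sigma^4)$, and Pinsker's inequality gives the bound.

The second expression shows that, given $\mathbf Y$, the statistic $\sum_iY_i\xi_{i,\Omega}/\|\mathbf Y\|$ is sufficient under $\mathbb Q_B^n$. It is Gaussian with mean $\|\mathbf Y\|B/\sigma^2$ and identity covariance. ∎
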